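# CURE: The Exact Minimax Risk of Distributionally Robust Joint Covariance-Precision Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a covariance matrix and its inverse can be estimated when the sampling distribution is only known to have marginal kurtosis at most $\kappa$. The dimension $p$ is proportional to the sample size $n$, and the population eigenvalues are bounded away from zero and infinity. For every limiting population spectrum, the minimax risk converges to the risk of optimal nonlinear shrinkage applied to $3n/\kappa$ Gaussian observations. This holds for the Frobenius loss of the covariance estimator, for Stein's loss of the precision estimator, and for every operator convex Bregman loss. One estimator attains all these values without knowing $\kappa$, the spectrum or the loss. It solves the distributionally robust model of Chen, Nguyen and Xu over a new ambiguity set, which is also a valid confidence region. We call it the **C**alibrated **U**-statistic **R**obust **E**stimator (**CURE**). When $\kappa>3$, the best estimator that keeps the sample eigenvectors can miss the minimax risk by a factor of order $n/p$, even with oracle eigenvalues.

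## 1 Introduction

Let $\xi\in\mathbb R^p$ be a centered random vector with covariance matrix $\Sigma_0$. Portfolio selection and anomaly detection require estimates of $\Sigma_0$ and of the precision matrix $\Sigma_0^{-1}$, often from heavy-tailed data. When $p$ is comparable to $n$, the sample covariance matrix $\widehat\Sigma=\frac1n\sum_i\xi_i\xi_i^\top$ has an overdispersed spectrum and may be singular. *Stein-type* estimators respond by keeping its eigenvectors and changing its eigenvalues.

For Gaussian data, and more generally for linear images of independent coordinates, the best such change is known. Ledoit and Péché (2011) computed it, and Ledoit and Wolf (2012, 2020) estimated it. Lin and Pan (2024) and Ding, Li and Yang (2024) refined the analysis. Bodnar, Derumigny and Parolya (2026) approximate the optimal rule by polynomials in $\widehat\Sigma$. Outside this model, Ollila and Raninen (2019) and Lewis (2026) correct *linear* shrinkage for kurtosis. Under a kurtosis bound alone, robust estimators achieve the optimal operator norm error up to constant factors (Oliveira and Rico, 2024, improving on Mendelson and Zhivotovskiy, 2020). In the proportional regime, however, the normalized risk does not vanish, so the constant is what matters.

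Distributionally robust optimization (DRO) offers another route to shrinkage (Nguyen, Kuhn and Mohajerin Esfahani, 2022; Yue et al., 2024). Chen, Nguyen and Xu (2025) estimate both matrices jointly. They minimize a worst-case sum of the Stein and Frobenius losses over a divergence ball around $\widehat\Sigma$, and obtain a Stein-type estimator, SCOPE. Like Blanchet and Si (2019), they find that a well-performing radius is much smaller than the radius known to guarantee coverage. Their tuning constants are computed for Gaussian data in fixed dimension, and they leave calibration under an unknown distribution open.

We address the underlying question: *what is the smallest loss that can be guaranteed when the sampling distribution is unknown, and does some DRO model achieve it?*

| Work | Sampling model | Guarantee |
|---|---|---|
| Ledoit and Wolf (2020) | Independent coordinates | Optimal among Stein-type estimators |
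| Ollila and Raninen (2019) | Elliptical | Optimal linear shrinkage |
| Oliveira and Rico (2024) | Bounded kurtosis | Operator norm rate, up to constants |
| Chen, Nguyen and Xu (2025) | Fixed $p$, Gaussian tuning constants | Consistency, order of the radius |
| CURE (this paper) | Bounded kurtosis | Exact asymptotic minimax risk for each spectrum |

*Table 1: Guarantees for covariance and precision estimators.*

**Contributions.**

- We find the minimax risk for every population spectrum and every limit of $p/n$. In the worst case, $n$ observations with kurtosis $\kappa$ are worth exactly $3n/\kappa$ Gaussian observations (Theorem 2).
- We attain it by DRO over an ambiguity set that contains $\Sigma_0$ with high probability (Theorem 1). Coverage and optimal performance are thus compatible, and no radius has to be tuned.
- For Stein's loss, we obtain an explicit worst-case constant and a sharp threshold at $n=\kappa p/3$ (Corollary 1).
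- We prove that neither Stein-type estimators nor functions of $\widehat\Sigma$ attain the minimax risk in general (Theorem 3).

Section 2 states the problem, Section 3 constructs the estimator, and Section 4 establishes its optimality. Proofs are in the appendix.

**Notations.** We write $\mathbb S^p_{++}$ for the positive definite matrices and $\langle A,A'\rangle=\operatorname{Tr}(A^\top A')$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. The divided differences of a function $f$ are $f[\sigma_0,\dots,\sigma_r]$. Constants $C$ may change from line to line and never depend on $n$ or $p$.

## 2 Joint Estimation under an Unknown Distribution

### 2.1 Distributions and Losses

Fix $\nu\ge1$ and $K\ge2\nu$. We observe $n$ independent copies of a centered vector $\xi$ satisfying

$$\mathbb E(\xi^\top A\xi)^2\le\nu\langle A,\Sigma_0\rangle^2+K\operatorname{Tr}(A\Sigma_0A\Sigma_0)\qquad\forall A\succeq0.\tag{1}$$

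For $\nu=\kappa/3$ and $K=2\nu$, condition (1) is *equivalent* to the kurtosis bound

$$\mathbb E(v^\top\xi)^4\le\kappa\,(v^\top\Sigma_0v)^2\qquad\forall v\in\mathbb R^p.$$

To see this, take $A=vv^\top$ in one direction, and average over $v\sim\mathcal N(0,A)$ in the other. Allowing a larger $K$ lets (1) cover linear images of independent coordinates with bounded fourth moments, with $\nu=1$.

**Assumption 1 (Proportional regime).** As $n\to\infty$, $p/n\to c\in(0,\infty)$. The diagonal matrices $\Lambda_p$ have entries in a fixed interval $[a,b]\subset(0,\infty)$, and their spectral distributions converge weakly to $H$.

Let $\mathcal P_\nu(\Lambda_p)$ be the set of centered laws that satisfy (1) and whose covariance matrix has the same eigenvalues as $\Lambda_p$. An estimate $\Sigma\in\mathbb S^p_{++}$ incurs the loss

$$\ell_\phi(\Sigma,\Sigma_0)=\frac1p\operatorname{Tr}\big[\phi(\Sigma_0)-\phi(\Sigma)-\phi'(\Sigma)(\Sigma_0-\Sigma)\big].\tag{2}$$

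**Assumption 2 (Operator convex loss).** For some $\beta\ge0$ and some measure $\mu$ on $[0,\infty)$ with $\int(1+s)^{-1}\mu(ds)<\infty$,

$$\phi(x)=\beta x^2+\int\frac{(x-1)^2}{x+s}\,\mu(ds).\tag{3}$$

Up to affine terms, which do not affect (2), these are the operator convex functions on $(0,\infty)$ (Lesniewski and Ruskai, 1999). The choice $\phi(x)=x^2$ gives the Frobenius loss. The choice $\beta=0$, $\mu(ds)=(1+s)^{-2}ds$ gives $\phi(x)=x-1-\log x$, and hence Stein's loss of $X=\Sigma^{-1}$:

$$\tfrac1p\big[\langle X,\Sigma_0\rangle-\log\det(X\Sigma_0)-p\big].$$

The joint loss of Chen, Nguyen and Xu is a weighted sum of these two.

### 2.2 The Gaussian Benchmark

Let $S$ be the sample covariance matrix of $m$ draws from $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Lambda_p$ and $p/m\to\gamma\in(0,\infty)$. We use three published facts.

**(G1)** The spectral distribution of $S$ converges almost surely to a compactly supported law $F$ with $F(\{0\})=(1-1/\gamma)_+$. For $\operatorname{Im}z>0$, the function $u(z)=1-\gamma\int\frac{\lambda}{\lambda-z}\,dF(\lambda)$ satisfies

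$$\frac1{u}=1+\gamma\int\frac{\sigma}{u\sigma-z}\,dH(\sigma)\tag{4}$$

(the Marchenko–Pastur theorem; see Silverstein, 1995).

**(G2)** For affine $w$, almost surely $\frac1p\operatorname{Tr}[w(\Sigma_0)(S-z)^{-1}]\to\int\frac{w(\sigma)}{u\sigma-z}\,dH$ (Ledoit and Péché, 2011; for all $\gamma$, Rubio and Mestre, 2011).

**(G3)** The function $u$ extends continuously to $(0,\infty)$ (Silverstein and Choi, 1995). By (4), the extension does not vanish.

Let $\lambda_j$ be the eigenvalues of $S$. Let $d_j$ be the average of $v^\top\Sigma_0v$ over an orthonormal basis of the eigenspace of $\lambda_j$. By (G2), the measure with mass $d_j/p$ at each $\lambda_j$ converges weakly. Its limit is $\delta\,dF$ for some function $\delta$ with values in $[a,b]$, and

$$\int\frac{w(\sigma)}{u\sigma-z}\,dH(\sigma)=\int\frac{w(\delta(\lambda))}{\lambda-z}\,dF(\lambda)\qquad\text{for affine }w.\tag{5}$$

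This $\delta$ is the Ledoit–Péché shrinkage function. It equals $\lambda/|u(\lambda)|^2$ for $\lambda>0$ and satisfies $\int\delta\,dF=\int\sigma\,dH$. The limiting loss of optimal nonlinear shrinkage is

$$V_\phi(H,\gamma)=\int\phi(\sigma)\,dH(\sigma)-\int\phi(\delta(\lambda))\,dF(\lambda).\tag{6}$$

## 3 Construction and Characterization of the Estimator

### 3.1 Convex Reformulation

Fix any $\tau>0$. Given an ambiguity set $\mathcal U$ of covariance matrices, the joint robust model is

$$\min_{\substack{\Sigma,X\in\mathbb S^p_{++}\\X\Sigma=I}}\ \max_{M\in\mathcal U}\ -\log\det X+\langle X,M\rangle+\frac\tau2\big(\|\Sigma\|_F^2-2\langle\Sigma,M\rangle\big).\tag{RO}$$

The next fact is due to Chen, Nguyen and Xu for divergence balls. It is an instance of the maximum entropy duality of Grünwald and Dawid (2004).

**Proposition 1 (Convex reformulation).** *Let $\mathcal U\subset\mathbb S^p_{++}$ be nonempty, compact and convex. The unique optimal $\Sigma$ in (RO) is the maximizer over $\mathcal U$ of*

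$$h(M)=\log\det M-\tfrac\tau2\|M\|_F^2.$$

### 3.2 An Ambiguity Set Built from U-statistics

For large $n$, put $B=\lfloor\log n\rfloor$, $L=\log B$ and $\rho=n^{-1/8}$. Set aside $B+1$ disjoint validation samples of size $\lfloor\sqrt n\rfloor$, with sample covariance matrices $T_0,\dots,T_B$. Split the remaining observations into $B$ batches of the largest possible common size, with sample covariance matrices $S_1,\dots,S_B$. Define $U_0=I$ and

$$U_k=\frac{(B-k)!}{B!}\sum_{j_1,\dots,j_k\text{ distinct}}S_{j_1}\cdots S_{j_k},\qquad1\le k\le B.$$

Each $U_k$ is symmetric and unbiased for $\Sigma_0^k$. For a polynomial $f(x)=\sum_k\alpha_kx^k$ of degree at most $B$, let $U_f=\sum_k\alpha_kU_k$. Let $\mathcal W$ be the space of these matrices.

Kong and Valiant (2017) used traces of similar statistics to estimate spectra. Ding, Hopkins and Steurer (2020) used self-avoiding sums to reach the Gaussian threshold for a rank-one signal in heavy-tailed noise with independent entries.

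The initial ambiguity set is

$$\mathcal U_0=\Big\{M:\ L^{-1}I\preceq M\preceq LI,\quad|\langle M-T_0,W^2\rangle|\le\rho\|W\|_F^2\ \ \forall W\in\mathcal W\Big\}.$$

Let $M_t$ solve (RO) over $\mathcal U_t$, and let $v_{t1},\dots,v_{tp}$ be an orthonormal eigenbasis of $M_t$. For $0\le t<B$, set

$$\mathcal U_{t+1}=\Big\{M\in\mathcal U_t:\ \sum_{j=1}^p\big(v_{tj}^\top(M-T_{t+1})v_{tj}\big)^2\le\rho^2p\Big\}.$$

Choose $t^\star<B$ to minimize $\|M_{t+1}-M_t\|_F$. CURE is the pair

$$\Sigma^\star=M_{t^\star},\qquad X^\star=(\Sigma^\star)^{-1}.$$

If some $\mathcal U_t$ is empty, we put $\Sigma^\star=I$. The refinement step borrows from Gopalan et al. (2023) the idea that calibration makes one predictor serve many losses.

All the $U_k$ can be computed with $O(B2^B)=O(n\log n)$ matrix products, by recursion over subsets of batches. The constraint involving $\mathcal W$ is a pair of linear matrix inequalities of size at most $B+1$. CURE therefore requires only $B+1$ convex programs. It does not use $\nu$, $K$, $a$, $b$, $H$ or $\phi$.

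### 3.3 Finite-sample Guarantee and Spectral Bias Correction

**Theorem 1 (Coverage and calibration).** *Suppose that (1) holds and $aI\preceq\Sigma_0\preceq bI$. Let $n$ be so large that $[a,b]\subseteq[L^{-1},L]$, and let $p$ be arbitrary. With probability at least $1-Cn^{-1/4}\log^2n$, the following hold.*

*(i) $\Sigma_0\in\mathcal U_t$ for all $t\le B$.*

*(ii) The eigenvectors $v_j=v_{t^\star j}$ of $\Sigma^\star$ satisfy*

$$\frac1p\sum_{j=1}^p\big(v_j^\top\Sigma_0v_j-v_j^\top\Sigma^\star v_j\big)^2\le\frac C{\log n}.$$

*The constant $C$ depends only on $a,b,\nu,K,\tau$.*

By (i), the optimal value of (RO) bounds the true objective value of CURE. By (ii), the eigenvalues of CURE agree in mean square with the true variances along its eigenvectors.

## 4 Optimality

### 4.1 The Exact Minimax Risk

**Theorem 2 (Exact minimax risk).** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\ \inf_{\widetilde\Sigma}\sup_{\mathbb P\in\mathcal P_\nu(\Lambda_p)}\mathbb E\,\ell_\phi(\widetilde\Sigma,\Sigma_0)=\lim_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_\nu(\Lambda_p)}\mathbb E\,\ell_\phi(\Sigma^\star,\Sigma_0)=V_\phi(H,\nu c).$$

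*The infimum is over all estimators, which may depend on $\nu,K,\Lambda_p$ and $\phi$. The lower bound already holds for the laws under which $\xi\sim\mathcal N(0,\nu\Sigma_0)$ with probability $1/\nu$, and $\xi=0$ otherwise.*

Taking $\nu=\kappa/3$ gives the effective sample size $3n/\kappa$. Taking $\nu=1$ shows that CURE matches optimal nonlinear shrinkage in the classical model, so its robustness has no asymptotic cost there.

The main difficulty is the upper bound. Under (1), the spectrum of $\widehat\Sigma$ need not obey (4), and $\mathbb E\operatorname{Tr}\widehat\Sigma^3$ may be infinite. The mean of $U_f$, in contrast, is $f(\Sigma_0)$ under every law, so only its second moment must be controlled. Define

$$Q_w(f,g)=\sum_{r\ge0}\gamma^r\int w(\sigma_0)\,f[\sigma_0,\dots,\sigma_r]\,g[\sigma_0,\dots,\sigma_r]\prod_{l=1}^r\sigma_{l-1}\sigma_l\ dH^{\otimes(r+1)}.\tag{7}$$

For polynomials the sum is finite.

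**Proposition 2 (Worst-case second moment).** *Let Assumption 1 hold and let $\gamma=\nu c$. For every polynomial $f$ and every affine $w$ that is positive on $[a,b]$,*

$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_\nu(\Lambda_p)}\frac1p\,\mathbb E\langle w(\Sigma_0),U_f^2\rangle\le Q_w(f,f).$$

The next proposition identifies this bound with a Gaussian quantity.

**Proposition 3 (Gaussian isometry).** *For every $H$ and $\gamma$ as in Section 2.2, there is a linear bijection $q\mapsto f$ of the real polynomials such that, for all affine $w$,*

$$\int wf\,dH=\int w(\delta)\,q\,dF,\qquad Q_w(f,f)=\int w(\delta)\,q^2\,dF.$$

Thus every polynomial shrinkage rule $q$ for $n/\nu$ Gaussian observations has a counterpart $U_f$ that does at least as well, in weighted quadratic loss, throughout $\mathcal P_\nu(\Lambda_p)$. The constraints of $\mathcal U_0$ make CURE compete with all these counterparts at once. Semerjian (2024) also studies polynomial approximation of optimal shrinkage, for invariant additive noise.

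### 4.2 An Explicit Constant for Stein's Loss

**Corollary 1 (Sharp sample size threshold).** *Let $p/n\to c\in(0,\infty)$, $\kappa\ge3$ and $\gamma=\kappa c/3$. Let $R_n(b)$ be the minimax risk under Stein's loss over all centered laws with kurtosis at most $\kappa$ and $I\preceq\Sigma_0\preceq bI$. Then*

$$\lim_{b\to\infty}\lim_{n\to\infty}R_n(b)=\begin{cases}1+\dfrac{1-\gamma}{\gamma}\log(1-\gamma),&\gamma<1,\\[4pt]+\infty,&\gamma>1.\end{cases}$$

### 4.3 Suboptimality of Stein-type Estimators

**Theorem 3 (Cost of keeping the sample eigenvectors).** *Let $\nu>1$, and let $\phi\neq0$ satisfy Assumption 2. There are $C,c_0>0$, depending only on $\nu$ and $\phi$, with the following property. Suppose that $p/n\to c\in(0,c_0)$, and that $\Lambda_p$ has $\lfloor cp\rfloor$ entries equal to $2$ and all others equal to $1$. Then:*

*(i) $V_\phi(H,\nu c)\le Cc^2$.*

*(ii) For some elliptical laws in $\mathcal P_\nu(\Lambda_p)$, with probability tending to one, every $\Sigma\in\mathbb S^p_{++}$ that commutes with $\widehat\Sigma$ has $\ell_\phi(\Sigma,\Sigma_0)\ge c/C$.*

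*(iii) Every estimator that depends on the data only through $\widehat\Sigma$ has worst-case risk at least $c/C-o(1)$.*

The Frobenius risk of $\widehat\Sigma$ itself is of order $c$. In this example, eigenvalue shrinkage gains at most a constant factor, whereas CURE gains a factor of order $n/p$. Part (ii) covers SCOPE centered at $\widehat\Sigma$, with any convex spectral divergence and any choice of its parameters.

## 5 Concluding Remarks

Optimal nonlinear shrinkage determines the value of a minimax problem over all distributions with a given kurtosis bound. The joint DRO model attains this value once its ambiguity set uses more of the data than $\widehat\Sigma$.

Theorem 2 gives no rate of convergence, and our choices of $B$, $L$ and $\rho$ were made for the proofs. We make no claim about performance at moderate sample sizes. Unbounded spectra and operator norm loss remain outside the present results.

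# Appendix

## A Side Results

**Lemma 1 (Moment bounds).** *Suppose that (1) holds and $\Sigma_0\preceq bI$. Let $Y=\xi\xi^\top-\Sigma_0$.*

*(i) $\mathbb E\|A\xi\|^4\le C\|A\|_F^4$ for every matrix $A$. In particular, $\mathbb E(v^\top\xi)^4\le C\|v\|^4$ and $\mathbb E\|\xi\|^4\le Cp^2$.*

*(ii) $\|\mathbb E[YAY]\|\le Cp\|A\|$ for every $p\times p$ matrix $A$.*

*(iii) For $A,A'\succeq0$,*

$$\mathbb E\operatorname{Tr}(A'YAY)\le\nu\langle A',\Sigma_0\rangle\langle A,\Sigma_0\rangle+Cp\|A'\|\|A\|.$$

*Proof.* For (i), apply (1) to $A^\top A$. Next, note that

$$\mathbb E[YAY]=\mathbb E[(\xi^\top A\xi)\xi\xi^\top]-\Sigma_0A\Sigma_0.$$

For unit vectors $v,v'$, Hölder's inequality and (i) give $\mathbb E[\|\xi\|^2|v^\top\xi||v'^\top\xi|]\le Cp$. This proves (ii).

For $A\succeq0$, we have $\operatorname{Tr}(A\Sigma_0A\Sigma_0)\le b\|A\|\langle A,\Sigma_0\rangle$. Hence (1) gives

$$\mathbb E(\xi^\top A\xi)^2\le\nu\big(\langle A,\Sigma_0\rangle+C\|A\|\big)^2.$$

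The left side of (iii) is at most $\mathbb E[(\xi^\top A'\xi)(\xi^\top A\xi)]$, so (iii) follows by Cauchy–Schwarz. ∎

Stronger forms of the next lemma are known under regularity conditions (Lin and Pan, 2024; Ding, Li and Yang, 2024). We need it for arbitrary $H$ and $\gamma$.

**Lemma 2 (Limit of the Gaussian oracle).** *In the setting of Section 2.2, $\frac1p\sum_j\psi(d_j)\to\int\psi(\delta)\,dF$ almost surely for every Lipschitz function $\psi$ on $[a,b]$.*

*Proof.* Write $S=\sum_{k\le m}y_ky_k^\top$, $G=(S-z)^{-1}$ and $G_k=(S-y_ky_k^\top-z)^{-1}$. For $A\in\{I,\Sigma_0\}$, the Sherman–Morrison formula gives

$$\operatorname{Tr}(AGSG^*)=\sum_k\frac{y_k^\top G_k^*AG_ky_k}{|1+y_k^\top G_ky_k|^2}.$$

Gaussian quadratic forms concentrate, and $G-G_k$ has rank one and bounded norm. Hence, almost surely and uniformly in $k$, the numerator is $\frac1m\operatorname{Tr}(AG\Sigma_0G^*)+o(1)$. Likewise, $1+y_k^\top G_ky_k\to1/u$ by (G2) and (4).

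Let $v_j$ be orthonormal eigenvectors of $S$. Let $\Omega$ be any weak limit point of the tight sequence of measures with mass $(v_i^\top\Sigma_0v_j)^2/p$ at $(\lambda_i,\lambda_j)$. The two choices of $A$ give

$$\int\frac{\delta\,dF}{|\lambda-z|^2}=\frac1{|u(z)|^2}\int\frac{\lambda\,dF}{|\lambda-z|^2},\qquad\int\frac{d\Omega(\lambda,\lambda')}{(\lambda-z)(\lambda'-\bar z)}=\frac1{|u(z)|^2}\int\frac{\lambda\delta\,dF}{|\lambda-z|^2}.$$

These hold first on a countable dense set of $z$, and then everywhere by continuity.

Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$. Put $z=x+i\eta$, multiply by $\eta\chi(x)/\pi$, integrate over $x$, and let $\eta\downarrow0$. The kernel integrated against $\Omega$ is bounded by $\max\chi$, by Cauchy–Schwarz, and tends to $\chi(\lambda)\mathbf 1_{\lambda=\lambda'}$. By (G3), the first identity gives $\delta=\lambda/|u|^2$ for $F$-almost all $\lambda>0$. The second then gives $\int_{\lambda=\lambda'}\chi\,d\Omega=\int\chi\delta^2dF$. The diagonal is closed and the positive eigenvalues of $S$ are simple, so

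$$\limsup\frac1p\sum_j\chi(\lambda_j)d_j^2\le\int\chi\delta^2\,dF.$$

The fraction of zero eigenvalues tends to $F(\{0\})$. Therefore the limiting fraction of positive eigenvalues outside $[\varepsilon,1/\varepsilon]$ vanishes as $\varepsilon\downarrow0$. If $\gamma>1$, it follows that the common value of $d_j$ on the kernel tends to $\delta(0)$. If $\gamma\le1$, the kernel is negligible. In both cases $\limsup\frac1p\sum_jd_j^2\le\int\delta^2dF$.

For continuous $q$ with values in $[a,b]$, expanding the square now gives

$$\limsup\frac1p\sum_j\big(d_j-q(\lambda_j)\big)^2\le\int(\delta-q)^2\,dF.$$

Let $q\to\delta$ in $L^2(F)$ and use the Lipschitz property of $\psi$. ∎

## B Proofs

### B.1 Proof of Proposition 1

When $X=\Sigma^{-1}$, the objective of (RO) equals $p+h(\Sigma)+\langle\nabla h(\Sigma),M-\Sigma\rangle$. Let $M^\star$ maximize $h$ over $\mathcal U$. At $\Sigma=M^\star$, first-order optimality shows that the inner maximum is $p+h(M^\star)$. At any other $\Sigma$, the choice $M=M^\star$ gives a larger value, by strict concavity. ∎

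### B.2 Proof of Theorem 1

Condition on the batches, and take an orthonormal basis $(W_j)$ of $\mathcal W$. The variables $\operatorname{Tr}[W_j(\Sigma_0-T_0)W_k]$ are centered. By Lemma 1(i), each has variance at most $C/\sqrt n$. If the matrix they form has Frobenius norm at most $\rho$, then $\Sigma_0\in\mathcal U_0$. By Markov's inequality, this fails with probability at most $CB^2/(\rho^2\sqrt n)$.

The basis $(v_{tj})_j$ is independent of $T_{t+1}$. Hence $\Sigma_0$ violates each later constraint with conditional probability at most $C/(\rho^2\sqrt n)$. A union bound proves (i).

Suppose that (i) holds. Since $M_{t+1}\in\mathcal U_t$ and $h$ is $\tau$-strongly concave,

$$\frac\tau2\sum_{t<B}\|M_{t+1}-M_t\|_F^2\le h(M_0)-h(M_B)\le\max_{\mathbb S^p_{++}}h-h(\Sigma_0)\le Cp.$$

Thus $\|M_{t^\star+1}-\Sigma^\star\|_F^2\le Cp/B$. Both $M_{t^\star+1}$ and $\Sigma_0$ lie in $\mathcal U_{t^\star+1}$, so their diagonals in the basis $(v_j)$ are within Euclidean distance $2\rho\sqrt p$. The triangle inequality proves (ii). ∎

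### B.3 Proof of Proposition 2

**Step 1: Hoeffding decomposition.** Let $Y_i=\xi_i\xi_i^\top-\Sigma_0$. Let $\mathcal I_r$ be the set of ordered $r$-tuples of observations from distinct batches. For fixed $r$, we have $|\mathcal I_r|/n^r\to1$. For $f=\sum_k\alpha_kx^k$, define

$$D_r(Y_1,\dots,Y_r)=\sum_{k\ge r}\alpha_k\sum_{e_0+\dots+e_r=k-r}\Sigma_0^{e_0}Y_1\Sigma_0^{e_1}\cdots Y_r\Sigma_0^{e_r}.$$

Substituting $\xi_i\xi_i^\top=\Sigma_0+Y_i$ gives

$$U_f=\sum_r\frac1{|\mathcal I_r|}\sum_{i\in\mathcal I_r}D_r(Y_{i_1},\dots,Y_{i_r}).$$

A product in which some $Y_i$ occurs exactly once has mean zero. Therefore

$$\frac1p\mathbb E\langle w(\Sigma_0),U_f^2\rangle=\sum_r\frac{p^r}{|\mathcal I_r|}\sum_\pi\Theta_{r,\pi},\tag{8}$$

where $\pi$ runs over the permutations of $\{1,\dots,r\}$ and

$$\Theta_{r,\pi}=p^{-r-1}\,\mathbb E\operatorname{Tr}\big[D_r(Y_1,\dots,Y_r)^\top w(\Sigma_0)D_r(Y_{\pi(1)},\dots,Y_{\pi(r)})\big].$$

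**Step 2: Only the identity permutation contributes.** Let $\pi\ne\mathrm{id}$. We show that, for deterministic matrices $A_l,A_l'$ of bounded norm,

$$\mathbb E\operatorname{Tr}\big[A_rY_r\cdots A_1Y_1A_0Y_{\pi(1)}A_1'\cdots Y_{\pi(r)}A_r'\big]=O(p^{r+1/2}).\tag{9}$$

If $\pi(1)=1$, integrate out $Y_1$. By Lemma 1(ii), this gives $p$ times an expression of the same form with $r-1$ variables. We may thus assume that $\pi(1)\ne1$.

Use $\mathbb E[Y\otimes Y]=\mathbb E[\xi\xi^\top\otimes\xi\xi^\top]-\Sigma_0\otimes\Sigma_0$ for each variable. In each resulting term, some number $r'\le r$ of the vectors $\xi_i$ remain. If $r'=0$, the term is $O(p)$. Otherwise it is the mean of a product of $2r'$ factors $\xi_i^\top A\xi_j$, each with $\|A\|\le C$, in which every remaining vector occurs four times.

Call a factor a *loop* if $i=j$. Loops can occur only where the two halves of the cyclic product meet. Their number $e$ is therefore at most $2$, and at most $1$ when $r'=r$.

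Take absolute values, bound each loop by $C\|\xi_i\|^2$, and integrate the vectors one at a time. At its turn, $\xi_i$ occurs in four factors, each equal to $\|\xi_i\|$ or of the form $|\xi_i^\top A\xi_j|$ with $j\ne i$. Hölder's inequality and Lemma 1(i) replace these by $C\sqrt p$ and $C\|\xi_j\|$, respectively. In total, each loop costs $Cp$ and each other factor costs $C\sqrt p$. The term is thus $O(p^{r'+e/2})$. This proves (9), so $\Theta_{r,\pi}\to0$.

**Step 3: The identity permutation.** Round the eigenvalues of $\Sigma_0$ upward to a fixed grid $\{x_j\}\subset[a,b]$ of mesh $\varepsilon$. This gives $\Sigma_\varepsilon=\sum_jx_jP_j\succeq\Sigma_0$, where the $P_j$ are mutually orthogonal projections of ranks $p_j$.

Replace $\Sigma_0$ by $\Sigma_\varepsilon$ in $w(\Sigma_0)$ and in the coefficients of $D_r$, leaving the $Y_i$ unchanged. By repeated use of Lemma 1(ii), this changes $\Theta_{r,\mathrm{id}}$ by $O(\varepsilon)$.

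We claim that, for every fixed real array $\alpha$,

$$\mathbb E\Big\|\sum_{j_0,\dots,j_r}\alpha_{j_0\dots j_r}P_{j_0}Y_1P_{j_1}\cdots Y_rP_{j_r}\Big\|_F^2\le\nu^r\sum_{j_0,\dots,j_r}\alpha_{j_0\dots j_r}^2\prod_{l=1}^rx_{j_{l-1}}x_{j_l}\prod_{l=0}^rp_{j_l}+O(p^r).\tag{10}$$

For $r=0$ this is immediate. For $r\ge1$, write the matrix as $\sum_jP_jY_1Z_j$, where $Z_j$ depends only on $Y_2,\dots,Y_r$. Let $A_j=\mathbb E[Z_jZ_j^\top]\succeq0$. Lemma 1(ii) gives $\|A_j\|=O(p^{r-1})$. By orthogonality of the $P_j$ and Lemma 1(iii), the left side of (10) equals

$$\begin{aligned}\sum_j\mathbb E\operatorname{Tr}(P_jY_1A_jY_1)&\le\nu\sum_j\langle P_j,\Sigma_0\rangle\langle A_j,\Sigma_0\rangle+O(p^r)\\&\le\nu\sum_jx_jp_j\,\mathbb E\|\Sigma_\varepsilon^{1/2}Z_j\|_F^2+O(p^r).\end{aligned}$$

The matrix $\Sigma_\varepsilon^{1/2}Z_j$ has the same form, with $r-1$ variables and array $\sqrt{x_{j_1}}\,\alpha_{jj_1\dots j_r}$. Induction proves (10).

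The $r$-th divided difference of $x^k$ is $\sum_{e_0+\dots+e_r=k-r}\sigma_0^{e_0}\cdots\sigma_r^{e_r}$. We may therefore apply (10) with

$$\alpha_{j_0\dots j_r}=\sqrt{w(x_{j_0})}\,f[x_{j_0},\dots,x_{j_r}].$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. This bounds $\limsup\Theta_{r,\mathrm{id}}$ by $\nu^r$ times the $r$-th integral in (7). All estimates are uniform in $\mathbb P$, and $p^r/|\mathcal I_r|\to c^r$ in (8). ∎

### B.4 Proof of Proposition 3

The function $u$ is analytic at infinity, with real coefficients and $u(\infty)=1$. Hence

$$g_z(\sigma):=\frac1{u(z)\sigma-z}=-\sum_{k\ge0}f_k(\sigma)z^{-k-1},$$

where $f_k$ is a real monic polynomial of degree $k$. The bijection is $\lambda^k\mapsto f_k$. Comparing coefficients in (5) proves the first identity.

By Cauchy's formula, a function analytic and bounded by one on $|\sigma|\le R$ has $r$-th divided differences of size $O((R-b)^{-r})$ on $[a,b]$. For large $R$, the form $Q_w$ is therefore continuous in the supremum norm on this disc. So $Q_w(g_z,g_{z'})$ may be expanded termwise when $|z|$ and $|z'|$ are large.

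Write $u'=u(z')$ and $J_k=\int\sigma^kg_zg_{z'}\,dH$. Since $g_z[\sigma_0,\dots,\sigma_r]=(-u)^r\prod_lg_z(\sigma_l)$, the series (7) is geometric:

$$Q_w(g_z,g_{z'})=\int w\,g_zg_{z'}\,(1+\theta\sigma)\,dH,\qquad\theta=\frac{\gamma uu'J_1}{1-\gamma uu'J_2}.$$

On the other hand, $g_z-g_{z'}=g_zg_{z'}\,[(z-z')+(u'-u)\sigma]$. Subtracting (4) at $z'$ from (4) at $z$ gives

$$u'-u=\gamma uu'\big[(z-z')J_1+(u'-u)J_2\big],$$

that is, $u'-u=\theta(z-z')$. With (5), we obtain

$$Q_w(g_z,g_{z'})=\int w\,\frac{g_z-g_{z'}}{z-z'}\,dH=\int\frac{w(\delta)\,dF}{(\lambda-z)(\lambda-z')}.$$

Comparing coefficients gives $Q_w(f_j,f_k)=\int w(\delta)\lambda^{j+k}\,dF$. ∎

### B.5 Proof of Theorem 2

Put $\gamma=\nu c$.

**Upper bound.** Fix any sequence of laws in $\mathcal P_\nu(\Lambda_p)$, and let $\mathcal E$ be the event of Theorem 1. On $\mathcal E$, both $\Sigma^\star$ and $\Sigma_0$ lie in $\mathcal U_0$. Hence, for all $W\in\mathcal W$,

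$$|\langle\Sigma^\star-\Sigma_0,W^2\rangle|\le2\rho\|W\|_F^2,\qquad|\langle\Sigma^\star-\Sigma_0,W\rangle|\le2\rho\sqrt p\,\|W\|_F.\tag{11}$$

The second bound follows from the first by polarization, because $I\in\mathcal W$. Taking $W=I$ and using $L\,\mathbb P(\mathcal E^c)\to0$ gives

$$\tfrac1p\mathbb E\operatorname{Tr}\Sigma^\star\to\int\sigma\,dH=\int\delta\,dF.\tag{12}$$

For $M\succ0$ and symmetric $W$, completing squares gives

$$\operatorname{Tr}M^{-1}\ge2\operatorname{Tr}W-\langle M,W^2\rangle,\qquad\|M\|_F^2\ge2\langle M,W\rangle-\|W\|_F^2.$$

On $\mathcal E$, apply these to $\Sigma^\star+sI$ and $\Sigma^\star$, and use (11). On $\mathcal E^c$, apply them to $\Sigma_0+sI$ and $\Sigma_0$. For $s\ge0$ and $W\in\mathcal W$, the result is

$$\begin{aligned}\operatorname{Tr}(\Sigma^\star+sI)^{-1}&\ge2\operatorname{Tr}W-\langle\Sigma_0+sI,W^2\rangle-2\rho\|W\|_F^2-\tfrac pa\mathbf 1_{\mathcal E^c},\\\|\Sigma^\star\|_F^2&\ge2\langle\Sigma_0,W\rangle-\|W\|_F^2-4\rho\sqrt p\,\|W\|_F-pb^2\mathbf 1_{\mathcal E^c}.\end{aligned}$$

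Fix a polynomial $q$, take $f$ from Proposition 3, and put $W=U_f$. This lies in $\mathcal W$ for large $n$ and has mean $f(\Sigma_0)$. Propositions 2 and 3 give $\mathbb E\|W\|_F^2=O(p)$ and

$$\begin{aligned}\liminf\tfrac1p\mathbb E\operatorname{Tr}(\Sigma^\star+sI)^{-1}&\ge\int\big(2q-(\delta+s)q^2\big)\,dF,\\\liminf\tfrac1p\mathbb E\|\Sigma^\star\|_F^2&\ge\int(2\delta q-q^2)\,dF.\end{aligned}$$

Polynomials are dense in $L^2(F)$. The right sides may therefore be replaced by their suprema over $q$, which are $\int(\delta+s)^{-1}dF$ and $\int\delta^2dF$.

Now observe that

$$\frac{(x-1)^2}{x+s}=x-s-2+\frac{(1+s)^2}{x+s}\ge0.$$

The two bounds, (12), and Fatou's lemma with respect to $\mu$ give

$$\liminf\tfrac1p\mathbb E\operatorname{Tr}\phi(\Sigma^\star)\ge\int\phi(\delta)\,dF.\tag{13}$$

On $[L^{-1},L]$, the derivative of $(x-1)^2/(x+s)$ has modulus at most $2L^2/(1+s)$. Hence $|\phi'|\le CL^2$ there. The matrix $\phi'(\Sigma^\star)$ is diagonal in the basis $(v_j)$, so Theorem 1(ii) and Cauchy–Schwarz give

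$$\tfrac1p\mathbb E\big|\langle\phi'(\Sigma^\star),\Sigma_0-\Sigma^\star\rangle\big|\le\frac{CL^2}{\sqrt{\log n}}+CL^3\,\mathbb P(\mathcal E^c)\to0.$$

Together with (2) and (13), this yields $\limsup\mathbb E\,\ell_\phi(\Sigma^\star,\Sigma_0)\le V_\phi(H,\gamma)$. The sequence of laws was arbitrary, so the bound holds for the supremum.

**Lower bound.** Give $\Sigma_0=O\Lambda_pO^\top$ the prior under which $O$ is Haar distributed, and sample from the laws named in the theorem. Condition on which observations are nonzero. After division by $\sqrt\nu$, these form a sample of size $m$ from $\mathcal N(0,\Sigma_0)$, where $p/m\to\gamma$ almost surely. Let $S$ be its sample covariance matrix.

The posterior mean $\bar\Sigma$ is a Bayes estimator, because any other choice $\Sigma$ adds $\ell_\phi(\Sigma,\bar\Sigma)\ge0$ to the posterior risk. The posterior has density proportional to $\exp(-\frac m2\langle\Sigma_0^{-1},S\rangle)$ with respect to the prior. It is thus invariant under conjugation by every orthogonal matrix that commutes with $S$. So $\bar\Sigma$ acts as a scalar on each eigenspace of $S$. Denoting its eigenvalues by $s_j$, convexity of $\phi$ gives

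$$p\,\ell_\phi(\bar\Sigma,\Sigma_0)=\operatorname{Tr}\phi(\Sigma_0)-\sum_j\big[\phi(s_j)+\phi'(s_j)(d_j-s_j)\big]\ge\operatorname{Tr}\phi(\Sigma_0)-\sum_j\phi(d_j).\tag{14}$$

The law of $(d_j)$ does not depend on $O$. By Lemma 2 and bounded convergence, the Bayes risk is at least $V_\phi(H,\gamma)-o(1)$. ∎

### B.6 Proof of Corollary 1

Probability laws on $[1,b]$ form a weakly compact set. Applying Theorem 2 along subsequences gives $\lim_nR_n(b)=\sup_HV(H,\gamma)$, where $H$ ranges over these laws and

$$V(H,\gamma)=\int\log\delta\,dF-\int\log\sigma\,dH.$$

By (G3), $F$ has density $-\operatorname{Im}u(\lambda)/(\pi\gamma\lambda)$ on $(0,\infty)$. Hence $\zeta=\lambda/u(\lambda)$ is nonreal for $F$-almost all $\lambda>0$. At such points, (4) gives

$$u=1-\gamma\int\frac\sigma{\sigma-\zeta}\,dH,\qquad\gamma\int\frac{\sigma^2}{|\sigma-\zeta|^2}\,dH=1.\tag{15}$$

The second identity follows by multiplying the first by $\zeta$ and taking imaginary parts. By Cauchy–Schwarz, $|u-1|\le\sqrt\gamma$.

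**Case $\gamma<1$.** The claimed limit is $\Psi=-\int_0^1\log(1-\gamma t)\,dt$. For $m>p+1$ Gaussian observations, the triangular precision estimator of Krishnamoorthy and Gupta (1989) has the constant risk

$$\frac1p\sum_{i=1}^p\Big[\mathbb E\log\chi^2_{m-i+1}-\log\frac{(m-i)(m-i-1)}{m-1}\Big],$$

which tends to $\Psi$. The lower bound of Theorem 2 with $\nu=1$ then gives $V(H,\gamma)\le\Psi$ for all $H$.

Conversely, Bartlett's decomposition of the Wishart determinant gives $\int\log\lambda\,dF=\int\log\sigma\,dH-\Psi$. Thus

$$V(H,\gamma)=-\Psi-2\int\log|u|\,dF.$$

Let $\log\sigma$ be uniform on $[0,\log b]$ under $H$, and let $b\to\infty$. The region $|\log(\sigma/|\zeta|)|\le\sqrt{\log b}$ has vanishing $H$-mass. By Cauchy–Schwarz and the second identity in (15), it contributes $o(1)$ to the first integral there. The integrand is $1+o(1)$ above this region and $o(1)$ below it. Since $\log(|\zeta|/\lambda)$ is bounded, we have, uniformly,

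$$u(\lambda)=1-\gamma H([\lambda,\infty))+o(1).$$

The ratios of corresponding quantiles of $F$ and $H$ lie between $(1-\sqrt\gamma)^2$ and $(1+\sqrt\gamma)^2$, the limiting extreme eigenvalues of a white Wishart matrix. So $H([\lambda,\infty))$ is asymptotically uniform on $[0,1]$ under $F$. It follows that $\int\log|u|\,dF\to-\Psi$ and $V(H,\gamma)\to\Psi$.

**Case $\gamma>1$.** Fix $\alpha\in(1/\gamma,1)$, and let $H$ have mass $\alpha$ at $b$ and $1-\alpha$ at $1$. The $m\times m$ Gram matrix of the sample dominates that of its coordinates with variance $b$. So the positive part of the support of $F$ lies above $b(\sqrt{\alpha\gamma}-1)^2$. Since $|u|\le1+\sqrt\gamma$, we get $\delta\ge b/C$ there, with $C$ independent of $b$.

The kernel of $S$ meets the top eigenspace of $\Sigma_0$ in dimension at least $(\alpha-1/\gamma-o(1))p$. Hence $\delta(0)\ge b/C$ as well. Therefore $V(H,\gamma)\ge(1-\alpha)\log b-C\to\infty$. ∎

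### B.7 Proof of Theorem 3

Constants in this proof do not depend on $c$.

**Reduction to the Frobenius loss.** On $[1,2]$, we have $2/C\le\phi''\le2C$. By Lemma 2 and Jensen's inequality, (6) is nonnegative for every smooth convex function. Hence $V_\phi\le CV_{x^2}$.

If $\Sigma$ commutes with $\widehat\Sigma$, let $\Sigma'$ be the diagonal part of $\Sigma_0$ in a common eigenbasis. Then $\Sigma'$ also commutes with $\widehat\Sigma$. As in (14), and by Jensen's inequality for $\phi-x^2/C$,

$$p\,\ell_\phi(\Sigma,\Sigma_0)\ge\operatorname{Tr}\phi(\Sigma_0)-\operatorname{Tr}\phi(\Sigma')\ge\|\Sigma_0-\Sigma'\|_F^2/C.$$

It thus suffices to prove (i) and (ii) for $\phi(x)=x^2$.

**Part (i).** By Proposition 3, every polynomial $f$ satisfies

$$V_{x^2}(H,\gamma)\le\int\sigma^2\,dH-2\int\sigma f\,dH+Q_1(f,f).$$

Take $f(\sigma)=1+(\sigma-1)^2$, which equals $\sigma$ on $\{1,2\}$. Only the terms $r=1,2$ of (7) remain. The difference $f[\sigma_0,\sigma_1]=\sigma_0+\sigma_1-2$ vanishes outside a set of mass at most $2c$. With $\gamma=\nu c$, the bound is at most $C(\gamma c+\gamma^2)\le Cc^2$.

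**Part (ii).** Write $\Sigma_0=I+\Pi$, where $\Pi$ is a projection of rank $k=\lfloor cp\rfloor$. Put $\theta=\nu-1$. Let $\xi=\sqrt t\,\Sigma_0^{1/2}g$, where $g$ is standard Gaussian and, independently,

$$t=\frac1c\ \text{ with probability }\theta c^2,\qquad t=\frac{1-\theta c}{1-\theta c^2}\ \text{ otherwise}.$$

Then $\mathbb Et=1$ and $\mathbb Et^2\le\nu$, so (1) holds. Write $\widehat\Sigma=\Sigma_0^{1/2}(A_0+A_1)\Sigma_0^{1/2}$, where $A_1=\frac1{cn}\sum_{t_i=1/c}g_ig_i^\top$. This sum has $(\theta c+o(1))p$ terms.

The singular values of an $r\times r'$ standard Gaussian matrix, $r\ge r'$, lie within $\sqrt{r'}+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Let $P$ be the projection onto the range of $A_1$. For small $c$, with probability tending to one,

$$\|A_0-I\|\le C\sqrt c,\qquad\|A_1-P\|\le C\sqrt c,\qquad\|\Pi A_1\Pi\|\le Cc.$$

It follows that $\|\Pi P\|\le C\sqrt c$ and $\|\widehat\Sigma-I-\Pi-P\|\le C\sqrt c$. Hence both $(\widehat\Sigma-2I)P$ and $\Pi(\widehat\Sigma-2I)$ have norm at most $C\sqrt c$.

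Let $Z=A_1\Pi$. Then $Z=PZ\Pi$ and $\|Z\|_F\le C\sqrt{ck}$. The commutator $\Gamma=\widehat\Sigma Z-Z\widehat\Sigma$ therefore satisfies

$$\|\Gamma\|_F\le Cc\sqrt k.\tag{16}$$

Put $D=(I-\Pi)A_1\Pi$. If $\Sigma$ commutes with $\widehat\Sigma$, then $\operatorname{Tr}(\Sigma\Gamma)=0$, so

$$\operatorname{Tr}[(\Sigma_0-\Sigma)\Gamma]=\operatorname{Tr}(\Pi\widehat\Sigma D)=\sqrt2\,\big(\|D\|_F^2+\operatorname{Tr}(A_0D)\big).\tag{17}$$

For the first term,

$$\|D\|_F^2=\operatorname{Tr}(\Pi A_1^2)-\|\Pi A_1\Pi\|_F^2\ge(1-C\sqrt c)\operatorname{Tr}(\Pi A_1),$$

and $\operatorname{Tr}(\Pi A_1)/k\to\theta c$ in probability. For the second, condition on $A_1$ and the $t_i$. Since $\operatorname{Tr}D=0$, the variable $\operatorname{Tr}(A_0D)$ has mean zero and variance at most $2\|D\|_F^2/n=O(1)$.

For small $c$, the right side of (17) is thus at least $\theta ck$ with probability tending to one. By (16) and Cauchy–Schwarz, $\|\Sigma-\Sigma_0\|_F^2\ge k/C$. This proves (ii).

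**Part (iii).** Use the laws of part (ii) with the Haar prior on $\Pi$. The joint law of $(\Sigma_0,\widehat\Sigma)$ is invariant under orthogonal conjugation. Hence $\mathbb E[\Sigma_0\mid\widehat\Sigma]$ has an equivariant version, which commutes with $\widehat\Sigma$. It is the Bayes estimator among functions of $\widehat\Sigma$, and by (ii) its risk is at least $c/C-o(1)$. ∎
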